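# From predictive to self-predictive variables: sharp limits for reduced dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced model needs variables that predict both the future of the system and their own future. The information bottleneck optimizes only the first property. We determine how much of the second it guarantees. Suppose that an $N$-state variable of a stationary Markov process carries at least $\log N-D$ nats about the state one lag later. Then some $N$-state variable carries at least $\frac14e^{-D}(\log N-D-3)$ nats about its own next value, and in certain reversible discrete-time chains none carries more than $4e^{-D}\log N$. For continuous-time dynamics with detailed balance, the guarantee improves to order $e^{-D/4}\log N/(1+D)$, provided that $N$ is large and $D\le(\frac45-\delta)\log N$ for a fixed $\delta>0$. Both the exponent $\frac14$ and the fraction $\frac45$ are optimal. The exponent is attained by a one-dimensional lattice gas. Adding one slow variable to this gas gives a system with well-separated time scales in which every most predictive $N$-state encoder discards almost all of the slow variable.

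## I. Introduction

A protein in water has an enormous number of coordinates, but its folding is often described by a few conformations and the rates of hopping between them. Such a description asks two things of its variables. They must say where the full system is going, and they must say where they themselves are going. Without the second property there is no reduced equation of motion to learn.

Each property has its own objective. The information bottleneck (IB) [2] rewards the information that a latent variable holds about the future of the full state. Schmitt et al. [1] build a method of model discovery on it. They show that, for a one-step objective, the variables can be chosen without reference to their dynamics, which are fitted afterwards. Other methods reward the information that a latent variable holds about its own future [3–5]. This second objective appears in Ref. [1] under the name InfoMax.

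However, a one-step argument does not say whether useful latent dynamics exist once the variables have been chosen. Geiger et al. [6] use IB as a relaxation of Markov chain aggregation and give a three-state chain on which it misses the best partition. Bhatt et al. [7] bound the information lost by quantizing one of two correlated variables. Entropy inequalities for functions of independent labels on trees and graphs [8,9] suggest that the two objectives can be far apart. We know of no earlier sharp comparison of their optima, or of one that exploits equilibrium dynamics.

This work has three aims: (i) to find the self-prediction that a given IB score guarantees for arbitrary dynamics, (ii) to find how the guarantee improves at equilibrium, and (iii) to construct systems showing that it cannot be improved further.

The answer depends on the amount $D$ by which the best IB score with $N$ states falls short of $\log N$. For arbitrary dynamics the guarantee decays as $e^{-D}$ (Sec. II). Our main result is that continuous time and detailed balance together change this to $e^{-D/4}$, for large $N$ and $D/\log N$ bounded below $\frac45$. Both constants are optimal (Sec. III). Section IV draws the consequences for choosing variables first and dynamics second.

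Several tools are borrowed. The lemma of Sec. III B adapts an argument of Csóka, Harangi and Virág [9]. The factor 4 has the same origin as in Ledrappier's inequality between entropy and the bottom of the spectrum [10]. Following the heat flow to find small, slowly escaping sets is an idea from small-set expansion [11], and our rounding step is a form of correlated sampling [12].

## II. Two scores for a latent variable

### A. Setting

Let $X_t$ be a stationary Markov process on a standard Borel space. We take the lag as the unit of time, use natural logarithms, and write $\mathcal H$ for entropy. An *encoder* $p(h|x)$ produces $H_t$ from $X_t$, with independent noise at different times. For $N\ge3$ put

$$
R=\log N,\qquad J_N=\sup I(H_0;X_1),\qquad A_N=\sup I(H_0;H_1),\tag{1}
$$

where both suprema run over encoders with $N$ states. We call $I(H_0;X_1)$ the *predictive information* and $I(H_0;H_1)$ the *self-information*. By data processing, $A_N\le J_N\le R$. The curve $N\mapsto J_N$ is the one used in Ref. [1] to choose the number of latent states.

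An *equilibrium process* is a continuous-time process whose operators $U_tf(x)=\mathbb E[f(X_t)|X_0=x]$ form a strongly continuous self-adjoint semigroup on $L^2$ of the steady state. Examples are jump processes with detailed balance and overdamped Langevin dynamics in a confining potential.

### B. Self-information limits the latent model

An encoder induces the latent dynamics $p(h_1|h_0)$. If we simulate these dynamics from $H_0$, the first simulated value holds exactly $I(H_0;H_1)$ nats about $H_0$. No forecast computed from that value can hold more about the true trajectory. Thus $A_N$ bounds what any induced $N$-state model can achieve, however its encoder is chosen.

### C. In general the guarantee decays as $e^{-D}$

**Theorem 1** – *Let $D\ge0$.*

*(a) If $J_N\ge R-D$, then $A_N\ge\frac14e^{-D}(R-D-3)$.*

*(b) Some finite reversible discrete-time chain has $J_N\ge R-D$ and $A_N\le4e^{-D}R$.*

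*(c) For each integer $m\ge1$, some finite continuous-time chain without detailed balance has $J_N\ge R-\log m-\log\log(m+R)-C$ and $A_N\le2R/m$, where $C$ is an absolute constant.*

Neither detailed balance nor continuous time, taken alone, improves the exponent. The proof is in Appendix A.

## III. The guarantee at equilibrium

### A. General results

**Theorem 2** – *(a) For every $\delta\in(0,\frac45)$ there are constants $C_\delta,N_\delta$ with the following property. If $N\ge N_\delta$ and an equilibrium process has $J_N\ge R-D$ with $0\le D\le(\frac45-\delta)R$, then*

$$
A_N\ge\frac{e^{-D/4}}{C_\delta(1+D)}\,R.\tag{2}
$$

*A deterministic encoder achieves this bound.*

*(b) For all $N\ge3$ and $D\ge0$ there is a finite equilibrium process with $J_N\ge R-D$ in which every encoder, of any size, satisfies*

$$
I(H_0;H_1)\le3(1+D)^{1/4}e^{-D/4}\,I(H_0;X_0).\tag{3}
$$

*(c) For every $d\in(\frac45,1)$ there are $\eta>0$ and equilibrium processes on countable state spaces such that, as $N\to\infty$,*

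$$
J_N\ge R-(d-\eta)R,\qquad A_N\le N^{-d/4+o(1)}.
$$

Since $I(H_0;X_0)\le R$ for an $N$-state encoder, parts (a) and (b) determine the worst case up to a factor of order $(1+D)^{5/4}$. In part (c), Eq. (2) fails by a power of $N$ at $D=(d-\eta)R$. So $\frac45$ cannot be replaced by any larger number.

**Outline of proof** – Consider the posterior of $H_0$ given $X_t$. It loses at most about $D$ nats in one unit of time. At equilibrium, the rate of loss is at least four times the Dirichlet energy of the square root of the posterior. At some intermediate time this energy is therefore at most about $D/4$, which gives an autocorrelation of about $e^{-D/4}$. Rounding turns this into a partition whose label repeats with nearly that probability. The repetitions are informative if they exceed the chance level $e^{-(R-D)}$, and this requires $D<\frac45R$.

Appendix B gives the full proof of (a), and Appendix C proves (c). We prove (b) next.

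### B. Shared labels bound shared information

Let $Z=(Z_1,\dots,Z_M)$ be independent, identically distributed discrete labels. For an encoding $G$ of $Z$ with $I(G;Z)<\infty$, define the *share* of site $i$ by

$$
c_i(G)=\mathbb E_{\prec}\,I(G;Z_i\,|\,Z_j,\ j\prec i),
$$

where $\prec$ is a uniformly random order of the sites. Shares are nonnegative, and by the chain rule they sum to $I(G;Z)$.

Now move the labels. Let $\sigma$ be a random injection from a subset of the sites into the sites, independent of $(Z,G)$. Set $Z'_{\sigma(i)}=Z_i$ and fill the other sites with fresh independent labels. Write $Q_{ij}=\mathbb P(\sigma(i)=j)$.

**Lemma** – *If $H$ encodes $Z'$ with independent noise and $I(H;Z')<\infty$, then*

$$
I(G;H)\le\sum_{i,j}Q_{ij}\min\{c_i(G),c_j(H)\}\le\|Q\|\sqrt{I(G;Z)\,I(H;Z')},\tag{4}
$$

*where $\|Q\|$ is the Euclidean operator norm.*

**Proof** – Since $G$ is independent of $\sigma$, we have $I(G;H)\le I(G;H|\sigma)$, so we may fix $\sigma$. Let $W$ list all the old and fresh labels. The encodings are conditionally independent given $W$, and hence

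$$
I(G;H)=I(G;W)+I(H;W)-I(G,H;W).
$$

Expand the three terms by the chain rule in one uniformly random order of $W$. At each label, the increment for $(G,H)$ is at least the larger of the increments for $G$ and for $H$. The net contribution of that label is therefore at most the smaller of the two.

Labels absent from $Z$ are independent of $(G,Z)$. They have zero increment for $G$ and can be removed from its conditioning. So the mean increment for $G$ at $Z_i$ is $c_i(G)$, and the same reasoning applies to $H$ and $Z'$. Averaging over the order and over $\sigma$ gives the first inequality. The second follows from $\min(a,b)\le\sqrt{ab}$. ∎

### C. A lattice gas attains the exponent: an example

Place a label from $\{1,\dots,N\}$ on each site $1,\dots,M$, where $M=\lceil e^{2\kappa}R\rceil$ and $\kappa\ge0$. Sites $i$ and $i+1$ exchange labels at rate $\kappa i(i+1)$. The label at site $M$ is redrawn uniformly at rate $\kappa M(M+1)$. This gas obeys detailed balance with respect to independent uniform labels.

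*No variable predicts itself well.* A single label performs a symmetric random walk until it is redrawn. Its kernel at time $t$ is $Q_t=e^{-tK}$, where

$$
v^{\mathsf T}Kv=\kappa\sum_{i=1}^Mi(i+1)(v_i-v_{i+1})^2,\qquad v_{M+1}=0.
$$

Summation by parts and Cauchy–Schwarz give Hardy's inequality,

$$
\|v\|^2=\sum_ii(v_i^2-v_{i+1}^2)\le2\|v\|\Big(\sum_ii^2(v_i-v_{i+1})^2\Big)^{1/2}.
$$

Therefore

$$
\|Q_t\|\le e^{-\kappa t/4}.\tag{5}
$$

By the Lemma, every encoder satisfies $I(H_0;H_1)\le e^{-\kappa/4}I(H_0;X_0)$.

*The first site predicts the system well.* Let $H_0$ be the label at site 1. Let $Y_t$ be the position of this label, set to $M+1$ once it has been redrawn. On sites $i\le M$, the generator of $Y_t$ maps the function $i$ to $2\kappa i$, and it maps $\sum_{k\le i}1/k$ to the constant $\kappa$. Hence

$$
\mathbb P(Y_1=M+1)\le e^{2\kappa}/M\le1/R,\qquad \mathbb E\log Y_1\le1+\kappa.
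$$

Compare the law of $Y_1$ with the weights $i^{-1-1/(1+\kappa)}$, whose sum is at most $\kappa+2$. Gibbs' inequality gives $\mathcal H(Y_1)\le\kappa+2+\log(\kappa+2)$. Unless the label was redrawn, $X_1$ and $Y_1$ determine $H_0$. Thus

$$
R-J_N\le\mathcal H(H_0|X_1)\le\kappa+\log(\kappa+2)+3.\tag{6}
$$

If $D\ge3+\log2$, choose $\kappa$ so that the right side equals $D$. Then $e^{-\kappa/4}\le e^{3/4}D^{1/4}e^{-D/4}$, which gives Eq. (3). For smaller $D$ the coefficient in Eq. (3) exceeds 1, and a single frozen label suffices. This proves Theorem 2(b). ∎

## IV. Consequences for model discovery

### A. When a high score can be trusted

**Corollary** – *Fix $\eta\in(0,4)$ and let $N\to\infty$.*

*(a) For any equilibrium processes with $J_N\ge\log N-(4-\eta)\log\log N$, we have $A_N\to\infty$.*

*(b) There are finite equilibrium processes with $J_N\ge\log N-(4+\eta)\log\log N$ in which*

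$$
I(\dots,H_{-1},H_0\,;H_1)\to0
$$

*uniformly over $N$-state encoders.*

In case (b) the IB score is a fraction $1-o(1)$ of its largest possible value. Yet no latent model of that size has appreciable predictive power, even if it may use unlimited memory.

**Proof** – Part (a) follows from Eq. (2). For (b), take the gas with $\kappa=(4+\eta/2)\log R$. Equation (6) gives the bound on $J_N$.

Here $M\le2e^{9\kappa/4}$. By Eq. (5), the expected number of labels that survive nine lags is at most $Me^{-9\kappa/4}\le2$. Hence $I(X_{-9};X_0)\le2R$. Any finite history $G=(H_{-n},\dots,H_0)$ therefore has $I(G;X_0)\le9R+2R$. The history is an encoding of $X_0$, so the Lemma gives

$$
I(G;H_1)\le\sqrt{11}\,e^{-\kappa/4}R=\sqrt{11}\,R^{-\eta/8}.
$$

Now let $n\to\infty$. ∎

### B. The most predictive encoder can discard the slow variable

In the example above there is no good reduced model to find. IB can also miss one that exists.

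**Theorem 3** – *Fix $\gamma\in(0,1)$. For all large $N$ there is a finite equilibrium process with a Markovian $N$-state variable $S$ such that:*

*(a) Centered functions of $S$ relax at rate $-\log(1-\gamma)$, while all modes orthogonal to the functions of $S$ relax at rate at least $\log R$.*

*(b) $I(S_0;S_1)\ge(1-\gamma)R-\log2$.*

*(c) Every $N$-state encoder attaining $J_N$ has $I(H_0;S_0)\le5\gamma^{-1}\log R$ and $I(H_0;H_1)\le5\gamma^{-1}\log R+1$.*

This statement concerns the fixed-alphabet optimization of Ref. [1]. It is separate from the perturbative analysis there of the first IB transition; see Ref. [13] for the scope of such expansions.

**Proof** – Take the gas $Z$ with $\kappa=4\log R$. Add an isolated site 0 whose label $S$ is redrawn at rate $-\log(1-\gamma)$.

The normalized autocorrelation of a centered function of the gas is at most the probability that some label survives, which is at most $Me^{-\kappa t/4}$. Letting $t\to\infty$ shows that the gas has spectral gap at least $\kappa/4$. This proves (a). Revealing whether $S$ was redrawn adds at most $\log2$ nats, which proves (b).

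For (c), reveal the same event together with the initial gas configuration $Z$. Data processing gives

$$
I(H_0;X_1)\le(1-\gamma)I(H_0;Z,S_0)+\gamma I(H_0;Z)\le R-\gamma I(H_0;S_0|Z).
$$

By Eq. (6), $J_N\ge R-5\log R$ for large $N$. An optimal encoder thus has $I(H_0;S_0|Z)\le5\gamma^{-1}\log R$. Because the labels are independent, this quantity bounds both $I(H_0;S_0)$ and the share $c_0$. The Lemma then gives $I(H_0;H_1)\le c_0+e^{-\kappa/4}R=c_0+1$. ∎

## V. Conclusion

A variable can be highly predictive because the future state contains its value somewhere in a long list. No comparably small variable need be able to follow that value. This limits how far the separation of variables from dynamics in Ref. [1] extends beyond one step. The guaranteed self-information decays as $e^{-D}$ in general, and as $e^{-D/4}$ at equilibrium in the range of Theorem 2.

We have not determined the exact power of $D$ in the equilibrium law, or the optimal exponent when $D>\frac45\log N$. Our extremal examples are many-body systems with $N$ species, so stronger guarantees may hold for diffusions in a fixed low dimension. In applications, estimating $I(H_0;H_1)$ alongside the IB score would detect the failures described here.

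## Appendix A: Arbitrary dynamics

### 1. Proof of Theorem 1(a)

Let $q_h(x)$ be an $N$-state encoder with marginal $p_h$ and predictive information $J$. We omit symbols with $p_h=0$. The posterior $r_h(x)=\mathbb P(H_0=h|X_1=x)$ is a second encoder with the same marginal. Put $u_h=\mathbb E[r_h(X_1)^2]/p_h^2$. Jensen's inequality, applied conditionally on $H_0=h$, gives

$$
J\le\sum_hp_h\log u_h.
$$

Let $G$ use the encoder $(q_h+r_h)/2$. Its marginal is $p_h$, and

$$
\mathbb P(G_0=G_1=h)\ge\tfrac14\mathbb E[q_h(X_0)r_h(X_1)]=\tfrac14p_h^2u_h.
$$

Write $\varphi(x)=x\log x-x+1\ge0$. Define $g(z)=0$ for $z\le0$, and otherwise

$$
g(z)=\sqrt{\varphi(e^z)}=z\Big(\int_0^1se^{sz}\,ds\Big)^{1/2}.
$$

The integral is log-convex, so both factors are nonnegative, increasing and convex for $z\geq0$. Thus $g$ is nondecreasing and convex.

Write $I(G_0;G_1)$ as the average of $\varphi$ of the likelihood ratio under the product law, and keep only the diagonal terms. Cauchy–Schwarz and Jensen give

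$$
I(G_0;G_1)\ge\sum_hp_h^2\,g\big(\log\tfrac{u_h}4\big)^2\ge\frac1N\Big(\sum_hp_h\,g\big(\log\tfrac{u_h}4\big)\Big)^2\ge\frac{g(J-\log4)^2}N.
$$

Let $J\to J_N$ and use $1+\log4<3$. ∎

### 2. Proof of Theorem 1(b)

Put $m=\lfloor e^D\rfloor$ and place independent uniform labels on sites $0,\dots,m$. At each step choose $i\in\{1,\dots,m\}$ uniformly, exchange the labels at 0 and $i$, and redraw all the others. This chain is reversible.

The old label at site 0 is determined by $X_1$ and $i$, so $J_N\ge R-\log m$. The Lemma gives

$$
I(H_0;H_1)\le\frac2m\sum_{i\ge1}\min(c_0,c_i)\le\frac{2R}m\le4e^{-D}R.\qquad∎
$$

### 3. Proof of Theorem 1(c)

Put $n=\lceil10\log(2m+2R)\rceil$. Build a conveyor of $5n$ stages, with one lane in the first $2n$ stages and $m$ lanes in the rest. At each ring of a Poisson clock of rate $4n$, every label advances one stage. The label leaving stage $2n$ chooses a lane uniformly, labels leaving the last stage are discarded, and empty sites receive fresh labels. Independent uniform labels are stationary.

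By the Poisson tail bounds, the number of rings in one lag lies in $[3n,5n)$ except with probability at most $2e^{-n/10}\le1/(m+R)$. On this event the first label is at one of the $3nm$ sites of the wide part. Hence $R-J_N\le\log(3nm+1)+1$.

On the same event, every surviving initial label has passed through the choice of lane. A given site therefore holds an initial label with probability at most $1/m$. So $\sum_iQ_{ij}\le2/m$ for every $j$, and the Lemma gives $A_N\le2R/m$. ∎

## Appendix B: The equilibrium lower bound

Here we prove Theorem 2(a). Angle brackets denote steady-state averages, and

$$
\mathcal E(v)=\lim_{\tau\to0}\frac1{2\tau}\mathbb E[(v(X_0)-v(X_\tau))^2]
$$

is the Dirichlet form.

### 1. A truncated moment stays large

Choose an encoder $q_h$, with marginal $p_h$, whose predictive information is at least $R-D-0.3$. By reversibility, $U_tq_h(x)=\mathbb P(H_0=h|X_t=x)$. Set

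$$
\bar p_h=p_h+1/N,\qquad f_{h,t}=U_tq_h/\bar p_h\in[0,N].
$$

Then $\sum_h\bar p_hf_{h,t}=1$. Since $\sum_hp_h\log(\bar p_h/p_h)\le\log2$, we also have

$$
\sum_h\bar p_h\langle f_{h,1}\log f_{h,1}\rangle\ge R-D-1.\tag{B1}
$$

Put $\epsilon=1/(2+\delta D)$ and $\log\theta=R-D-1-1/\epsilon$. Define $w_{h,t}\ge0$ and $\Phi$ by

$$
w_{h,t}^2=N^{-\epsilon}\bar p_h(f_{h,t}-\theta)_+^{1+\epsilon},\qquad\Phi(t)=\sum_h\langle w_{h,t}^2\rangle.
$$

Because $f_{h,t}\le N$ and $\langle f_{h,t}\rangle\le1$,

$$
\sum_hw_{h,t}(x)^2\le1,\qquad\mathbb P(w_{h,t}(X_0)>0)\le1/\theta.\tag{B2}
$$

For $f=\theta e^z$ we claim that

$$
(f-\theta)_+^{1+\epsilon}\ge f\,\theta^\epsilon\,e\,\epsilon\,(z-1).
$$

This is trivial for $z\le1$. For $z>1$ it follows from $e^{\epsilon z}\ge e\epsilon z$ and $z(1-e^{-z})^{1+\epsilon}\ge z-2ze^{-z}\ge z-1$. By Eq. (B1), the mean of $z$ under the weights $\bar p_hf_{h,1}$ is at least $1/\epsilon$. Consequently

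$$
\Phi(1)\ge(1-\epsilon)e^{-\epsilon(D+1)}\ge e^{-\epsilon(D+3)}.\tag{B3}
$$

### 2. Some intermediate posterior is slow

The map $t\mapsto f_{h,t}$ is continuous in $L^2$ and differentiable for $t>0$. The function $x_+^{1+\epsilon}$ has a Hölder derivative. Hence $\Phi$ is continuous on $[0,1]$ and differentiable for $t>0$.

For real $a,b$, the Stroock–Varopoulos inequality states that

$$
(a-b)(a_+^\epsilon-b_+^\epsilon)\ge\frac{4\epsilon}{(1+\epsilon)^2}\Big(a_+^{(1+\epsilon)/2}-b_+^{(1+\epsilon)/2}\Big)^2.
$$

It follows by applying Cauchy–Schwarz to $\int_{b_+}^{a_+}s^{(\epsilon-1)/2}ds$. Reversibility gives, for $f=f_{h,t}$ and any $g\in L^2$,

$$
-\langle g\,\partial_tf\rangle=\lim_{\tau\to0}\frac1{2\tau}\mathbb E[(f(X_0)-f(X_\tau))(g(X_0)-g(X_\tau))].
$$

Taking $g=(f-\theta)_+^\epsilon$, we obtain

$$
-\Phi'(t)\ge\frac{4\epsilon}{1+\epsilon}\sum_h\mathcal E(w_{h,t}).
$$

In particular $\Phi$ is nonincreasing. By Eq. (B3), the bound $\Phi(0)\le1$ and the mean value theorem, some $t\in(0,1)$ has $-\Phi'(t)/\Phi(t)\le\epsilon(D+3)$. Fix this $t$ and drop it from the notation. Then

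$$
\sum_h\mathcal E(w_h)\le\tfrac14(1+\epsilon)(D+3)\,\Phi.
$$

Apply Jensen's inequality to the sum of the spectral measures of the $w_h$, which has mass $\Phi$. Together with Eq. (B3), this gives

$$
\sum_h\langle w_h\,U_1w_h\rangle\ge\rho:=\exp\!\big[-\tfrac14(1+5\epsilon)(D+3)\big].\tag{B4}
$$

### 3. Correlation gives overlap

Since $0\le U_1\le1$ as an operator, $\|v\|_*=(\sum_h\langle v_h\,U_1v_h\rangle)^{1/2}$ is a seminorm bounded by the $L^2$ norm.

Split each $w_h$ according to the value of $f_h-\theta$. Where $0<f_h-\theta\le\rho\theta/4$, we have $w_h^2\le\rho\,\bar p_hf_h/4$. This part of $w$ therefore has seminorm at most $\sqrt\rho/2$. The remaining range is covered by

$$
L=\lceil D+1+1/\epsilon+\log(4/\rho)\rceil
$$

disjoint intervals whose endpoints have ratio $e$. Call the corresponding parts $w^{(1)},\dots,w^{(L)}$. Equation (B4), the triangle inequality and Cauchy–Schwarz give $\sum_\ell\|w^{(\ell)}\|_*^2\ge\rho/(4L)$.

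Within one part, the values of $w_h$ differ by a factor of at most $e$. Thus

$$
\mathbb E\sum_h\min\{w_h(X_0)^2,w_h(X_1)^2\}\ge\frac\rho{4eL}.\tag{B5}
$$

### 4. Overlap gives a partition

Draw independent $\xi_h$ uniformly from $[0,4]$. Let $\Omega_h$ be the set of states $x$ for which $h$ is the only index with $w_h(x)^2>\xi_h$. Fix two states $x,y$. By Eq. (B2), with probability at least $\frac12$ no index other than $h$ passes its threshold at either state. So both lie in $\Omega_h$ with probability at least $\frac18\min\{w_h(x)^2,w_h(y)^2\}$.

By Eq. (B5), some choice of thresholds satisfies

$$
\sum_h\mathbb P(X_0,X_1\in\Omega_h)\ge a:=\frac\rho{32eL}.
$$

Merge two of these cells and use the freed symbol for all uncovered states. This defines a deterministic $N$-state encoder $G$.

Consider the event that $G_0=G_1$ and that this common value is not the freed symbol. Its probability is at least $a$. Under the product of the marginals its probability is at most $2/\theta$, by Eq. (B2). The variational formula for relative entropy gives $I(G_0;G_1)\ge sa-2e^s/\theta$ for every $s\ge0$. If $a\theta\ge2$, the choice $e^s=a\theta/2$ yields

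$$
I(G_0;G_1)\ge a\,[\log(a\theta/2)-1].
$$

Finally, $\epsilon(D+3)\le2/\delta$. Hence $a$ is at least $e^{-D/4}/(1+D)$ times a positive constant depending only on $\delta$. Moreover

$$
\log(a\theta)\ge R-(\tfrac54+\delta)D-\log(1+D)-O_\delta(1).
$$

Since $(\frac54+\delta)(\frac45-\delta)\le1-0.45\,\delta$, this exceeds $0.4\,\delta R+2$ for large $N$. Equation (2) follows. ∎

## Appendix C: The fraction 4/5 is optimal

Here we prove Theorem 2(c). We slow down the far end of a gas, which raises the predictive information. The extra particles that survive there are hidden among newcomers of the same species. Asymptotic notation refers to $N\to\infty$.

### 1. The gas and its predictive information

Since $d>\frac45$, we can fix $y_0$ with $1-d/4<y_0<d$. Let $\epsilon>0$ be a sufficiently small constant, and put

$$
M=\lceil N^d\rceil,\qquad z_i=(R^{-1}\log i-y_0)_+,\qquad\kappa_i=(d-4\epsilon z_i^2)R.
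$$

Independent particles of $N$ species move on the sites $1,\dots,M$. They cross the edge $(i,i+1)$ at rate $\kappa_ii(i+1)$ and are removed on reaching $M+1$. Each species is injected at site $M$ at rate $\kappa_MM(M+1)/N$. The state is the array of occupation numbers. It obeys detailed balance with respect to independent Poisson variables of mean $1/N$.

Let $Q_t$ be the symmetric one-particle kernel, and write $Q=Q_1$. Call $F=\{i>N^{y_0}\}$ the far region.

The one-particle generator maps $\tau(i)=\sum_{k<i}1/[\kappa_k(k+1)]$ to 1. Hence $\tau(Y_t)-t$, stopped at removal, is a martingale. Its variance grows at rate $O(1/R)$. By Doob's inequality, its change over $[0,1]$ tends to zero in probability, uniformly in time and in the starting site. Also,

$$
\tau(\lceil N^y\rceil)\to T(y)=\int_0^y\frac{ds}{d-4\epsilon(s-y_0)_+^2}.
$$

We have $T(d)-T(y_0)<1$. A particle starting in $F$ is therefore removed by time 1 with probability $1-o(1)$, and in particular

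$$
\sum_jQ_{ij}\le\tfrac12\qquad(i\in F).\tag{C1}
$$

We also have $T(d)>1$, so $T(d-2\eta)>1$ for some $\eta>0$. Let $H_0$ be the species of the leftmost particle, with ties and the empty state resolved uniformly at random. Then $H_0$ is uniform.

With probability $1-o(1)$, this particle starts at a site at most $R$ and stays below $N^{d-2\eta}$ until time 1. With probability $1-o(1)$, at most $2N^{d-2\eta}$ particles are in that region at time 1. Fano's inequality for lists gives $\mathcal H(H_0|X_1)\le(d-2\eta+o(1))R$. This proves the bound on $J_N$.

### 2. Two bounds on the one-particle kernel

Write $\mathcal E_1(v)=\sum_i\kappa_ii(i+1)(v_i-v_{i+1})^2$, with $v_{M+1}=0$. Completing a square gives

$$
i^2(v_i-v_{i+1})^2\ge\tfrac i2(v_i^2-v_{i+1}^2)-\tfrac18(v_i^2+v_{i+1}^2).
$$

Multiply by $\kappa_i$ and sum, using $|\kappa_{i+1}-\kappa_i|=O(1/i)$. The result is

$$
\mathcal E_1(v)\ge\sum_i\big[(d/4-\epsilon z_i^2)R-O(1)\big]v_i^2.\tag{C2}
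$$

So all one-particle decay rates are at least $(d/4-\epsilon)R$ for large $N$.

Cauchy–Schwarz applied to $v_i=\sum_{k\ge i}(v_k-v_{k+1})$ gives $v_i^2\le\mathcal E_1(v)/i$. For a unit vector $g$ we have $\mathcal E_1(Qg)\le N^{-d/2+2\epsilon+o(1)}$. Choosing $2\epsilon<y_0-1+d/4$, we conclude that

$$
N\sum_jQ_{ij}^2\le N^{-d/4}\qquad(i\in F).\tag{C3}
$$

The second bound uses Davies' method of exponential weights [14]. Let $g$ vanish on $F$. Put $\psi_i=8\epsilon Rz_i^2/(1+t)$ and $v=e^\psi Q_tg$. Then

$$
\frac12\frac d{dt}\|v\|^2=\sum_i\dot\psi_iv_i^2-\mathcal E_1(v)+2\sum_i\kappa_ii(i+1)\big[\cosh(\psi_{i+1}-\psi_i)-1\big]v_iv_{i+1}.
$$

For $0\le t\le1$ we have $\dot\psi_i\le-2\epsilon Rz_i^2$ and $|\psi_{i+1}-\psi_i|\le8\epsilon(z_i+z_{i+1})/i$. Since $|z_{i+1}-z_i|\le1/R$, the last term is at most $\sum_i[C\epsilon^2Rz_i^2+O(1)]v_i^2$ with $C$ absolute.

If $C\epsilon\le1$, Eq. (C2) bounds the right side by $-(dR/4-O(1))\|v\|^2$. As $\psi$ is nonnegative and vanishes outside $F$, it follows that $\|Qg\|=O(N^{-d/4})\|g\|$. Let $Q'$ be $Q$ with its $F\times F$ block set to zero. By symmetry,

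$$
\|Q'\|=O(N^{-d/4}).\tag{C4}
$$

### 3. The self-information is small

Fix any $N$-state encoder. Classify particles by species and by their positions at times 0 and 1, allowing them to be absent at one of these times. The counts in these classes are independent Poisson variables. Let $B$ be the family of particles that are in $F$ or absent at each of the two times, and let $\Gamma$ be the rest. Then $X_t=\Gamma_t+B_t$ for $t=0,1$.

Replace $B_1$ by an independent copy, and let $\tilde H_1$ encode the resulting state. Write $P$ and $\tilde P$ for the laws of $(H_0,H_1)$ and $(H_0,\tilde H_1)$, and $\Pi$ for the product of their common marginals. We compare these laws in the Hellinger distance, $\mathrm h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. Its square is bounded by both the relative entropy and the $\chi^2$ divergence.

*Comparing $\tilde P$ with $\Pi$.* The only shared particles are now those described by $Q'$. Suppose first that its entries are multiples of $1/m$. Split every occupation number into $m$ independent, identically distributed Poisson parts. For each species, $mQ'_{ij}$ parts at site $i$ move to site $j$, and all remaining parts at time 1 are fresh. Parts of one occupation number have equal shares. The first inequality of the Lemma, with $\min(a,b)\le\sqrt{ab}$, gives

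$$
\mathrm h^2(\tilde P,\Pi)\le I(H_0;\tilde H_1)\le\|Q'\|R.\tag{C5}
$$

General entries follow by rounding down and letting $m\to\infty$, since the laws converge in total variation.

*Comparing $P$ with $\tilde P$.* For each species, $B_1$ is obtained from $B_0$ through a channel. Each particle at $i$ independently disappears or moves to some $j\in F$, and a Poisson background is added. By Eq. (C1), the move has probability $b_{ij}\le2Q_{ij}$, and the background has means $\mu_j\ge1/(2N)$.

Relative to the background alone, the output for one input particle at $i$ has likelihood ratio $1+\s_{}um_jb_{ij}(n_j-\mu_j)/\mu_j$, where $n_j$ are the output counts. By Eq. (C3), its $\chi^2$ divergence is

$$
\sum_jb_{ij}^2/\mu_j\le8N^{-d/4}.
$$

Adding further independent particles to both laws cannot increase their Hellinger distance. By the triangle inequality, any two inputs with at most $k$ particles have outputs with $\mathrm h^2\le\zeta:=32k^2N^{-d/4}$.

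Choose a constant $k$ with $N(M/N)^k\le1/N$. Empty any species of $B_0$ that has more than $k$ particles, before encoding and before applying the channel. This keeps the species independent, and it changes $P$ and $\tilde P$ by $O(1/N)$ in total variation.

We now use a theorem of Ordentlich and Polyanskiy [15]. If all pairs of output laws of a channel $V\to V'$ satisfy $\mathrm h^2\le\zeta$, then $I(G;V')\le\zeta I(G;V)$ for every Markov chain $G-V-V'$. The bound extends to independent inputs $V_1,V_2,\dots$ sent through independent copies of the channel, because

$$
I(G;V')=\sum_aI(G,V'_{<a};V'_a)\le\zeta\sum_aI(G,V_{<a};V_a)=\zeta I(G;V).
$$

In the truncated system this gives $I(H_0;B_1|\Gamma)\le\zeta R$. Since $B_1$ is independent of $\Gamma$, this conditional information is the relative entropy between the law of $(\Gamma,H_0,B_1)$ and the law with $B_1$ replaced by an independent copy. Data processing and removal of the truncation yield

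$$
\mathrm h^2(P,\tilde P)=O(RN^{-d/4}).\tag{C6}
$$

*Returning to mutual information.* Equations (C4)–(C6) give $\mathrm h^2(P,\Pi)=O(RN^{-d/4})$. With $\varphi$ as in Appendix A, we have $I(H_0;H_1)=\sum\Pi\,\varphi(P/\Pi)$. Comparing the two sides near 0, 1 and $\infty$ shows that

$$
\varphi(x)\le C(1+\log_+x)(\sqrt x-1)^2
$$

for an absolute constant $C$. The pairs with $P/\Pi\le N^3$ therefore contribute $O(R^2N^{-d/4})$.

For the other pairs $(h,h')$, the bound $P/\Pi\le1/p_h$ forces $p_h<N^{-3}$. Together they contribute at most $\sum_{p_h<N^{-3}}p_h\log(1/p_h)\le3RN^{-2}$. All these estimates are uniform in the encoder, so $A_N\le N^{-d/4+o(1)}$. ∎

## References

[1] M. S. Schmitt, M. Koch-Janusz, M. Fruchart, D. S. Seara, M. Rust and V. Vitelli, *Information theory for dimensionality reduction in dynamical systems*, arXiv:2312.06608.

[2] N. Tishby, F. C. Pereira and W. Bialek, *The information bottleneck method*, arXiv:physics/0004057.

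[3] K. Deng, P. G. Mehta and S. P. Meyn, *Optimal Kullback–Leibler aggregation via spectral theory of Markov chains*, IEEE Trans. Autom. Control **56** (2011).

[4] M. Faccin, M. T. Schaub and J.-C. Delvenne, *State aggregations in Markov chains and block models of networks*, arXiv:2005.00337.

[5] M. Federici, P. Forré, R. Tomioka and B. S. Veeling, *Latent representation and simulation of Markov processes via time-lagged information bottleneck*, arXiv:2309.07200.

[6] B. C. Geiger, T. Petrov, G. Kubin and H. Koeppl, *Optimal Kullback–Leibler aggregation via information bottleneck*, arXiv:1304.6603.

[7] A. Bhatt, B. Nazer, O. Ordentlich and Y. Polyanskiy, *Information-distilling quantizers*, IEEE Trans. Inf. Theory **67** (2021).

[8] B. Gerencsér and V. Harangi, *Mutual information decay for factors of i.i.d.*, Ergodic Theory Dynam. Systems **39** (2019).

[9] E. Csóka, V. Harangi and B. Virág, *Entropy and expansion*, Ann. Inst. Henri Poincaré Probab. Stat. **56** (2020).

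[10] F. Ledrappier, *Harmonic measures and Bowen–Margulis measures*, Israel J. Math. **71** (1990).

[11] S. Arora, B. Barak and D. Steurer, *Subexponential algorithms for unique games and related problems*, J. ACM **62** (2015).

[12] J. Kleinberg and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships*, J. ACM **49** (2002).

[13] V. Ngampruetikorn and D. J. Schwab, *Perturbation theory for the information bottleneck*, arXiv:2105.13977.

[14] E. B. Davies, *Heat Kernels and Spectral Theory* (Cambridge University Press, 1989).

[15] O. Ordentlich and Y. Polyanskiy, *Strong data processing constant is achieved by binary inputs*, IEEE Trans. Inf. Theory **68** (2022).
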